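# The Exact Price of Memory in Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $q$ of $p$ features fit in memory, a feature selection method must examine one subspace at a time. We determine how many subspaces the best adaptive method needs to find the strongly relevant variables, in the infinite sample setting and with no bound on the number of weakly relevant ones. Suppose that $s$ variables are strongly relevant, that they can be detected $\ell$ at a time, and that the information in any subspace is carried by $d$ of its variables. Under mild growth conditions, the minimax number of subspaces is
$$(p/q)^{\,\ell+\lfloor sd/q\rfloor+o(1)}.$$
Redundancy therefore leaves the exponent unchanged when the memory exceeds $sd$. Below this threshold, it costs as much as adding $\lfloor sd/q\rfloor$ variables to an interaction. We also give the exact exponent when information is measured up to a tolerance. For positive tolerances, this exponent is the same on the class of strictly positive distributions that satisfy composition.

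## 1 Motivation

Sutera, Châtel, Louppe, Wehenkel and Geurts [1] studied feature selection when only $q$ features can be held at once. Their sequential random subspace (SRS) method extends that of Ho [2] by reserving part of the memory for variables already found relevant. They analysed its speed in three scenarios, assuming that all $r$ relevant variables fit in memory. A chain then takes about $rp/q$ trees, and a clique about $(p/q)^r$.

The assumption $r\le q$ is restrictive, because with dependent features a few strongly relevant variables can make all the others weakly relevant. For $r>q$, [1] gives soundness conditions but no rate. It also leaves open whether another use of the memory could be much faster.

We answer both questions by computing the minimax exponent over all algorithms. Section 3 introduces a method that fills the memory with random guesses of the *whole* solution. In Section 4, we show that:

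1. this method needs about $(p/q)^{\ell+\lfloor sd/q\rfloor}$ subspaces, however large $r$ is;
2. no algorithm has a smaller exponent, even if it sees the full joint distribution of each subspace;
3. finding all relevant variables remains hard at memory sizes where finding the strongly relevant ones is easy, even under composition.

The main result is Theorem 4.

## 2 Feature selection and subspace methods

### 2.1 Feature relevance, width and order

Let $V$ be a set of $p$ discrete features and $Y$ a binary output. For $G,A\subseteq V$, write
$$f(G)=I(Y;G)\in[0,1],\qquad f(A\mid G)=f(G\cup A)-f(G).$$
The function $f$ is monotone. A variable $X$ is **relevant** if $f(X\mid G)>0$ for some $G$, and **strongly relevant** if this holds for $G=V\setminus\{X\}$ [3]. A **Markov boundary** is a minimal set $M$ with $f(M)=f(V)$.

A distribution is **strictly positive** if every value of $V$ has positive probability. Its only Markov boundary is then the set of strongly relevant variables [4]. It is **PC** if it also satisfies composition: for disjoint $R,S,T,U\subseteq V\cup\{Y\}$, the statements $S\perp T\mid R$ and $S\perp U\mid R$ imply $S\perp T\cup U\mid R$.

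**Definition 1.** Let $1\le\ell\le s\le d$ be integers and let $\gamma\ge0$ be a tolerance. A distribution belongs to $\mathcal D(s,d,\ell,\gamma)$ if there is a set $M$ with $|M|\le s$ and $f(M)=f(V)$, and the following conditions hold.

- **(W) Width $d$.** Every $G\subseteq V$ has a subset $Z$ with $|Z|\le d$ and $f(Z)\ge f(G)-\gamma$.
- **(O) Order $\ell$.** For every $G\not\supseteq M$, some $A\subseteq M$ satisfies $|A|\le\ell$ and $f(A\mid G)>2\gamma$.

The case $\gamma=0$ is the setting of [1]. The order measures interaction. A chain in which each variable is informative whenever its predecessors are present has order 1, while a parity of $s$ independent bits has order $s$. The width measures redundancy, since it counts the proxies needed when members of $M$ are absent. For PC distributions and $\gamma=0$, it is the sparsity parameter of Amini, Aragam and Zhou [5].

**Proposition 1.** *In $\mathcal D(s,d,\ell,\gamma)$, the set $M$ is the only Markov boundary and consists of the strongly relevant variables. Every strictly positive distribution with $s\ge1$ strongly relevant and $r$ relevant variables lies in $\mathcal D(s,r,s,0)$, and in $\mathcal D(s,r,1,0)$ if it is PC.* (Proof in Appendix A)

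The width can be much smaller than $r$.

**Example 1.** Let the features form a Markov chain, as in a simple model of markers along a chromosome, and let $Y$ depend on them only through a set $M$ of size $s$. All $p$ features may be relevant. However, $P(Y\mid G)$ depends only on $G\cap M$ and on the nearest member of $G$ on each side of each variable of $M\setminus G$. The width is therefore at most $2s$.

### 2.2 Subspace methods and earlier work

A **load** of a set $Q$ of at most $q$ features reveals the joint distribution of $(Y,Q)$. Any tree or forest grown on $Q$ from an infinite sample can be computed from one load. Algorithms may be randomized and adaptive, and their computation and bookkeeping are not charged.

**Definition 2.** Assume $d\le q\le p$. We denote by $N$ the least number of loads with which some algorithm outputs $M$ with probability at least $1/2$ on every distribution in $\mathcal D(s,d,\ell,\gamma)$.

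Exhaustive search gives $N\le\lceil p/\lfloor q/s\rfloor\rceil^s$. The polynomial algorithms for Markov boundaries [4, 6, 7] condition on sets that can contain almost all features. Korhonen, Fomin and Parviainen [8] bound the number of small conditional independence tests needed to learn a Markov network. Their oracle only answers yes or no, and their exponents match up to a constant factor. For independent features, Joshi, Misiakiewicz and Srebro [9] characterize statistical query complexity by a leap exponent, which plays the role of $\ell$.

The closest algorithm is Clarkson's [10]. It solves LP-type optimization problems of dimension $d$ through random subproblems of size $O(d^2)$; see also [11, 12]. Through Theorem 5 below, it covers PC distributions with $\gamma=0$ when $q$ is a large multiple of $d^2$, and its analysis extends to large multiples of $sd$. That analysis gives no bound for $q<sd$, which is where the exponent changes.

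## 3 Candidate subspaces

Call $A$ **informative given $G$** if $|A|\le\ell$ and $f(A\mid G)>2\gamma$. Call a set **active given $G$** if it contains an informative set.

To **scan** $G$, split $V$ into $\lceil p/b\rceil$ blocks of at most $b$ features and load $G$ together with each $\ell$-tuple of blocks. This finds all informative sets with $\lceil p/b\rceil^\ell$ loads, provided that $|G|+\ell b\le q$.

---

**Algorithm 1: Candidate subspaces**

**Inputs:** $s,\ell,\gamma$, and positive integers $m,b$ with $ms+(\ell+1)b\le q$.

1. Let $\mathcal C$, the list of candidates, contain all $s$-subsets of $V$.
2. Repeat:
   - (a) Draw $B_2,\dots,B_m$ independently and uniformly from $\mathcal C$. Put each feature in a set $R$ independently with probability $\theta=b/(2p)$. Let $G=B_2\cup\dots\cup B_m\cup R$. If $|G|>ms+b$, go to the next round.
   - (b) Scan $G$. If no set is informative, return $\{X\in G: f(G\setminus\{X\})<f(G)\}$.
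   - (c) Delete from $\mathcal C$ the candidates that are not active given $G$.

---

To see why this makes progress, imagine one more candidate $B_1$. The information in $G\cup B_1$ is carried by $d$ variables. By symmetry, only about $d/m\approx sd/q$ of them belong to $B_1$ and to no other drawn candidate. If $R$ happens to contain these few variables, then $B_1$ is deleted, although the rest of it need not be in $G$.

The symmetry argument comes from the sampling lemma of Gärtner and Welzl [11], and the candidate list from the halving algorithm [13]. We apply the symmetry to whole candidates and let $R$ supply the missing variables, which allows $m$ to be smaller than $d$.

For $\gamma>0$, a variant that carries a small set $Z$ between rounds can be faster.

---

**Algorithm 2: Candidate subspaces with accumulation**

**Inputs:** $s,d,\ell$, $\gamma\in(0,1]$, and positive integers $j,n,b$ with $d+jns+\ell b\le q$ and $2^n\ge2j/\gamma$.

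1. Initialize $\mathcal C$ as above and set $Z=\emptyset$.
2. Repeat:
   - (a) Draw $j$ batches of $n$ independent uniform candidates. Let $G_0=Z$, and obtain $G_i$ by adding the features of batch $i$ to $G_{i-1}$. Load $G_j$.
   - (b) If each batch $i$ has a candidate that is active given $G_{i-1}$, replace $Z$ by a subset of $G_j$ of size at most $d$ that maximizes $f$.
   - (c) Otherwise, take the first batch $i$ with no such candidate, and run steps (b) and (c) of Algorithm 1 with $G=G_{i-1}$.

---

## 4 Theoretical analysis

We first check that the algorithms are sound. We then bound their cost and show that its exponent is optimal.

### 4.1 Soundness

**Proposition 2.** *On $\mathcal D(s,d,\ell,\gamma)$, neither algorithm deletes a candidate that contains $M$, and each returns $M$ when it stops.* (Proof in Appendix A)

No assumption on $r$ is needed.

### 4.2 Convergence

**Upper bounds.**

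**Theorem 1.** *Let $k=\lfloor d/m\rfloor$ and $\eta=1-\frac{d}{m(k+1)}>0$. On $\mathcal D(s,d,\ell,\gamma)$, the expected number of loads of Algorithm 1 is at most*
$$\frac{2(s\ln p+2)}{\eta}\Big(\frac{2p}{b}\Big)^{k}\Big\lceil\frac pb\Big\rceil^{\ell}.$$
(Proof in Appendix B)

**Theorem 2.** *On $\mathcal D(s,d,\ell,\gamma)$, the expected number of loads of Algorithm 2 is at most*
$$\frac1{j\gamma}+(2s\log_2p+3)\Big(1+\Big\lceil\frac pb\Big\rceil^{\ell}\Big).$$
(Proof in Appendix C)

Algorithm 1 does not need to know $d$. The usual bound for forward selection with pruning is $1/\gamma$ times the cost of a scan. Theorem 2 replaces this product by a sum.

**A worst-case scenario.** For the lower bound, $M$ consists of $k$ groups of about $s/k$ features, hidden among many decoy groups, and of $\ell$ further features. A load says nothing about $M$ unless it meets all $k$ hidden groups and contains the $\ell$ further features.

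To satisfy (O), we make one random *marker* informative in every group, hidden or not. A subspace chosen without knowing the markers contains at most about $qk/s$ of them. This is compatible with width $d$ when $k<sd/q$. An algorithm can learn the markers and load more of them, but doing so only reveals a new, independent set of markers.

**Theorem 3.** *Let $p\ge2s$ and $\gamma\le1/8$.*

*(a) We have $N\ge\frac12\big(\frac{p}{4\ell q}\big)^\ell-1$.*

*(b) Let $k\ge1$ be an integer and $\varepsilon\in(0,1]$. Put $g=\lfloor(s-\ell)/k\rfloor$, $c=\lceil1/\varepsilon\rceil$ and $w=\lfloor d/(c+1)\rfloor$. If $gcw\ge(1+\varepsilon)q$, then, with $1/0=\infty$,*
$$N\ge\Big\lfloor\min\Big\{\frac15\Big(\frac p{4sq}\Big)^k\Big(\frac p{4\ell q}\Big)^\ell,\ \frac{e^{\varepsilon^2w/12}}{\sqrt{5c}},\ \frac1{16d\gamma}\Big\}\Big\rfloor.$$

*Both bounds hold when the distribution is promised to be strictly positive. If $\gamma>0$, they hold when it is promised to be PC.* (Proof in Appendix D)

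**Results and discussion.** The upper and lower bounds have the same exponent.

**Theorem 4.** *Fix $\ell$, and consider a sequence of parameters with $\rho=p/q\to\infty$ such that:*

- *$s\to\infty$, $s\log p=\rho^{o(1)}$, $d\ge s$ and $d/\log\rho\to\infty$;*
- *$sd/q\to\kappa$, where $\kappa\in[0,\infty)$ is not a positive integer;*
- *$\log\frac1{\gamma q}\big/\log\rho\to\beta\in(0,\infty]$, where $\gamma=0$ corresponds to $\beta=\infty$.*

*Then*
$$\frac{\log N}{\log(p/q)}\ \longrightarrow\ \max\big\{\ell,\ \min\{\beta,\ \ell+\lfloor\kappa\rfloor\}\big\}.$$
*The limit is the same over strictly positive distributions and, if $\gamma>0$ throughout, over PC distributions.* (Proof in Appendix E)

The growth conditions hold, for example, when $s\approx\log p$, $d\approx p^{1/3}$ and $q\approx sd/\kappa$. Table 1 shows the case $\gamma=0$.

*Table 1: Optimal number of loads, up to a factor $(p/q)^{o(1)}$.*

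| Limit of $q/(sd)$ | Order 1 | Order $\ell$ |
|---|---|---|
| above $1$ | $p/q$ | $(p/q)^{\ell}$ |
| between $1/2$ and $1$ | $(p/q)^2$ | $(p/q)^{\ell+1}$ |
| between $1/3$ and $1/2$ | $(p/q)^3$ | $(p/q)^{\ell+2}$ |

The memory needed to reach the exponent $\ell$ is thus $sd$. This can be far smaller than $r$: in Example 1, $O(s^2)$ slots suffice even when $r=p$. It is also far larger than the $d$ slots that hold the information of any subspace.

The convergence times in [1] depend on the memory mainly through $p/q$. Once the relevant variables no longer fit, a constant factor in $q$ can change the exponent itself. The role of $\beta$ shows that this happens only when the signals are weak enough that $\beta>\ell$.

**PC distributions and LP-type problems.** The case of PC distributions with $\gamma=0$ is a known optimization problem. A monotone function $F:2^V\to\mathbb R$ is **LP-type** [14] if, whenever $G\subseteq G'$ and $F(G)=F(G')$,
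$$F(G'\cup\{X\})>F(G')\ \Longrightarrow\ F(G\cup\{X\})>F(G).$$
A **basis** of $G$ is a minimal subset with the same value. The **dimension** is the largest size of a basis. We call $F$ **nondegenerate** if every set has exactly one basis.

**Theorem 5.** *The function $f$ of a PC distribution is LP-type and nondegenerate. Conversely, for every nondegenerate LP-type function $F$, there is a PC distribution such that every set has the same basis for $f$ as for $F$.* (Proof in Appendix F)

The first half essentially restates the interval decomposition of [5]. The converse shows that composition imposes nothing more on the Markov boundaries of subspaces. It also lets Theorem 1 extend Clarkson's reduction. For each fixed $K$ and large $d$, polynomially many subproblems of size $d^2/K$ suffice to solve a nondegenerate LP-type problem of dimension $d$.

For PC distributions and $r\le q$, Sutera et al. argue that accumulation finds *all* relevant variables at a cost roughly linear in their degree. No algorithm can extend this to $r>q$.

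**Theorem 6.** *Let $2\le d\le q\le p$ and $p\ge8$. Finding all relevant variables with probability $1/2$ on the PC distributions in $\mathcal D(d,d,1,0)$ requires at least $\frac14(p/3q)^d$ loads, and $\lceil p/\lfloor q/d\rfloor\rceil^d$ loads suffice.* (Proof in Appendix G)

On the same class, Theorem 1 with $m=2d$ and $b=\lfloor q/4\rfloor$ finds the strongly relevant variables with $O((p/q)\,d\log p)$ loads once $q\ge4d^2$.

## 5 Conclusions and future work

We have determined the exponent of the number of subspaces needed to find a Markov boundary. At zero tolerance, interaction contributes $\ell$ and redundancy contributes $\lfloor sd/q\rfloor$.

The analysis has three main limits. First, it counts loads in the infinite sample setting, and the candidate list is too large for a direct implementation. Second, the hard distributions have large finite alphabets, so binary features may allow faster methods. Third, for PC distributions with $\gamma=0$, we prove the upper bound but do not show that the term $\lfloor sd/q\rfloor$ is necessary. A natural next question is whether the optimal exponent can be reached with polynomial computation.

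# Supplementary material

## A Proof of Propositions 1 and 2

By (O) and monotonicity,
$$f(G)=f(V)\iff G\supseteq M.\tag{1}$$
This proves the first sentence of Proposition 1.

Now let the distribution be strictly positive, and let $M$ be its set of strongly relevant variables, so that $f(M)=f(V)$. If $G$ misses some $X\in M$, then $f(G)\le f(V\setminus\{X\})<f(G\cup M)$. Thus (O) holds with $A=M$. Under composition, $f(M\mid G)>0$ implies $f(X'\mid G)>0$ for some $X'\in M$.

For (W), take a minimal $Z\subseteq G$ with $f(Z)=f(G)$. Each $X\in Z$ has $f(X\mid Z\setminus\{X\})>0$, so $|Z|\le r$.

For Proposition 2, suppose that $G$ is scanned. If $G\not\supseteq M$, every superset of $M$ is active by (O), and the algorithm continues. If $G\supseteq M$, no set is informative, and (1) shows that the returned set is $M$. ∎

## B Proof of Theorem 1

Fix the list $\mathcal C$ at the start of a round. For the analysis, draw one more independent uniform candidate $B_1$, and put
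$$R'=R\setminus(B_1\cup\dots\cup B_m),\qquad U=B_1\cup\dots\cup B_m\cup R'=G\cup B_1.$$
Let $Z\subseteq U$ be given by (W), chosen as a fixed function of $U$. Let $J_i$ be the set of elements of $Z\cap B_i$ that lie in no $B_{i'}$ with $i'\ne i$. The $J_i$ are disjoint subsets of $Z$, so at most $d/(k+1)$ of them have more than $k$ elements. At least $\eta m$ indices therefore satisfy $|J_i|\le k$.

The event $E=\{|R'|\le b\}$ has probability at least $1/2$, by Markov's inequality applied to $|R|$. Permuting the candidates preserves their joint law with $R$, and leaves $E$, $U$ and $Z$ unchanged. Hence
$$P(E\text{ and }|J_1|\le k)\ge\eta/2.$$

Condition on $B_1,\dots,B_m$ and $R'$. These determine $E$, $Z$ and $J_1$, while the elements of $B_1$ still belong to $R$ independently with probability $\theta$. It follows that
$$P(E\text{ and }J_1\subseteq R)\ge\pi:=\eta\theta^k/2.$$
On this event, $|G|\le|U|\le ms+b$, so $G$ is scanned. Moreover $Z\subseteq G$, so every $A\subseteq B_1$ satisfies
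$$f(G\cup A)\le f(U)\le f(Z)+\gamma\le f(G)+\gamma.$$
Thus $B_1$ is not active given $G$.

Regard stopping as deleting every candidate. Since $B_1$ is uniform and independent of $G$, a round deletes an expected fraction at least $\pi$ of $\mathcal C$. By Proposition 2, $\mathcal C$ is nonempty until the algorithm stops. The probability that it has not stopped after $t$ rounds is therefore at most $p^s(1-\pi)^t$.

Summing over $t$, the expected number of rounds is at most
$$\lceil s\ln p/\pi\rceil+1/\pi\le(s\ln p+2)/\pi.$$
Each round makes at most $\lceil p/b\rceil^\ell$ loads. ∎

## C Proof of Theorem 2

In a round of type (b), $f(G_j)>f(Z)+2j\gamma$. By (W), the update increases $f(Z)$ by more than $(2j-1)\gamma\ge j\gamma$. Other rounds leave $Z$ unchanged, so there are at most $1/(j\gamma)$ rounds of type (b).

Call a round of type (c) *wasted* if more than half of $\mathcal C$ is active given the scanned set. Every other round of type (c) either stops or at least halves $\mathcal C$. There are at most $s\log_2p+1$ such rounds.

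Given $\mathcal C$, batch $i$ is independent of $G_{i-1}$. If more than half of $\mathcal C$ is active given $G_{i-1}$, the batch has no active candidate with probability at most $2^{-n}$. Given the past, a round is therefore wasted with probability at most $j2^{-n}\le\gamma/2$.

Each run of wasted rounds before the next unwasted round thus has expected length at most $(\gamma/2)/(1-\gamma/2)\le\gamma$. The expected number of wasted rounds is at most
$$\gamma\Big(\frac1{j\gamma}+s\log_2p+1\Big)\le s\log_2p+2.$$
A round of type (b) makes one load, and a round of type (c) makes at most $1+\lceil p/b\rceil^\ell$. ∎

## D Proof of Theorem 3

### D.1 Distributions with prescribed information

The first lemma combines a chain of noisy copies of $Y$ with standard additive secret sharing [15].

**Lemma 1.** *Let $\mathcal B$ be a family of nonempty subsets of $V$, and let $h:\mathcal B\to(0,1)$ be injective. One can associate with $(\mathcal B,h)$ a strictly positive distribution, on alphabets that depend only on $V$, such that:*

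1. *$f(G)=\max\{h(B):B\in\mathcal B,\ B\subseteq G\}$, with $\max\emptyset=0$;*
2. *the law of $(Y,Q)$ depends only on the members of $\mathcal B$ contained in $Q$ and on their values;*
3. *the distribution is PC provided that $f(A\mid G)=f(A'\mid G)=0$ always implies $f(A\cup A'\mid G)=0$.*

*Proof.* Two uniform signs with correlation $a\in[0,1]$ have mutual information $\psi(a)$, where $\psi$ is an increasing bijection of $[0,1]$. List $\mathcal B$ as $B_1,B_2,\dots$ by decreasing $h$. Put $a_0=1$ and $a_i=\psi^{-1}(h(B_i))$.

Let $Y$ be a uniform sign. Let $\sigma_i$ be signs with mean $a_i/a_{i-1}\in(0,1)$, independent of $Y$ and of each other, and set $\zeta_{B_i}=Y\sigma_1\cdots\sigma_i$. For each nonempty $B\notin\mathcal B$, let $\zeta_B$ be an independent uniform sign.

For every nonempty $B$, independently given $Y$ and the $\zeta$'s, draw *shares* $(\xi_{B,X})_{X\in B}$ uniformly among the sign vectors with product $\zeta_B$. For every pair of features, also draw two uniform signs with correlation $1/2$, independently of everything else, and give one to each feature. The value of a feature is the list of its shares and pair signs. Every pattern of the $\zeta$'s has positive probability, so every value of $V$ does too.

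If $B\not\subseteq Q$, the shares of $B$ seen in $Q$ are independent uniform signs, whatever the values of $Y$ and the $\zeta$'s. If $B\subseteq Q$, they reveal $\zeta_B$ and nothing else about these variables.

The signs $\zeta_{B_i}$ with $B_i\subseteq Q$ form a Markov chain starting at $Y$. Its successive correlations are the ratios of the corresponding $a_i$, which proves (2). By the Markov property, only the first of these signs matters for $Y$, and it has correlation $a_i$ with $Y$. This proves (1).

The pair signs of two features remain correlated given any set of other variables. Hence $S\perp T\mid R$, with $S$ and $T$ nonempty, forces $S=\{Y\}$ or $T=\{Y\}$. In the composition property, $T$ and $U$ cannot both equal $\{Y\}$. Only the case $S=\{Y\}$ needs checking, which proves (3). ∎

**Lemma 2.** *Let $1\le|M|\le s$. Let $\varphi:2^V\to\{0,\dots,\Lambda\}$ be monotone, with $\varphi(\emptyset)=0$ and $\varphi(M)=\varphi(V)$. Suppose that:*

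*(i) every $G$ has a subset of size at most $d$ with the same score $\varphi$;*

*(ii) for every $G\not\supseteq M$, adding at most $\ell$ suitable elements of $M$ increases $\varphi$.*

*If $\gamma\le\frac1{4(\Lambda+1)}$, there is a strictly positive distribution in $\mathcal D(s,d,\ell,\gamma)$ with Markov boundary $M$, which is PC when $\gamma>0$. For $Q\not\supseteq M$, the law of $(Y,Q)$ depends on $(M,\varphi)$ only through the scores of the subsets of $Q$.*

*Proof.* Fix an injective function $u:2^V\to[0,1)$ that is increasing under inclusion and has $u(\emptyset)=0$.

- If $\gamma>0$, put $\delta=\gamma$, and let $\mathcal B$ consist of $M$ and all nonempty sets that do not contain $M$.
- If $\gamma=0$, put $\delta=1/2$, and keep only the members of this family of size at most $d$.

Apply Lemma 1 with $h(B)=(\varphi(B)+\delta u(B))/(\Lambda+1)$, which is injective. The claim about $(Y,Q)$ follows from Lemma 1(2). By (ii), $M$ has the largest value in $\mathcal B$, so $f(M)=f(V)$.

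For every $G$,
$$\varphi(G)\le(\Lambda+1)f(G)<\varphi(G)+\delta.\tag{2}$$
The right inequality follows from monotonicity. For the left one, take the subset given by (i), and replace it by $M$ if it contains $M$. The resulting set has score $\varphi(G)$, and it is either empty or a member of $\mathcal B$.

If $\gamma=0$, (W) holds because all members of $\mathcal B$ have size at most $d$. If $\gamma>0$, it follows from (i) and (2). By (2), the addition in (ii) increases $f$ by more than $(1-\delta)/(\Lambda+1)\ge2\gamma$, which gives (O).

Finally, let $\gamma>0$. Adding any new feature to a set $G\not\supseteq M$ strictly increases $f$. So $f(A\mid G)=0$ if and only if $A\subseteq G$ or $G\supseteq M$, and Lemma 1(3) applies. ∎

### D.2 Part (a)

Set aside $\ell$ disjoint pools of $\lfloor p/(2\ell)\rfloor$ features, and choose $x_1,\dots,x_\ell$ independently and uniformly, one from each pool. A fixed set of at most $q$ features contains all of them with probability at most $(4\ell q/p)^\ell$.

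Apply Lemma 2 with $M=\{x_1,\dots,x_\ell\}$, $\varphi(G)=\mathbf 1[G\supseteq M]$ and $\Lambda=1$. Consider an algorithm that makes $n$ loads. We may assume that its output has at most $q$ features, and count it as one more load.

Simulate the algorithm, answering each load as though it did not contain $M$. This run is independent of $M$, and agrees with the true run until a load contains $M$. The success probability is thus at most $(n+1)(4\ell q/p)^\ell$, which proves (a).

### D.3 The scenario for part (b)

Let $T$ be the claimed lower bound, and assume $T\ge1$. Choose $x_1,\dots,x_\ell$ as above. From the features outside their pools, form $k$ further pools, each made of $\lfloor p/(2s)\rfloor$ disjoint groups of $g$ features. This is possible because $kg\le s$. Choose a group $H_i$ uniformly and independently from pool $i$, and set
$$M=H_1\cup\dots\cup H_k\cup\{x_1,\dots,x_\ell\}.$$
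Then $|M|\le s$. Say that $G$ **unlocks** if it meets every $H_i$ and contains every $x_i$.

For $t=1,\dots,T$, form a set of markers $W_t$ by choosing one uniform feature from *every* group. Give each marker a uniform colour in $\{1,\dots,c\}$. All these choices are independent of each other and of $M$. Let $W_{T+1}$ consist of the first feature of each $H_i$.

For $t\le T$, say that $G$ **overflows** $W_t$ if it contains $w$ markers of $W_t$ of the same colour. Let $\tau(G)$ be the largest such $t$, or $0$ if there is none. Define
$$\varphi(G)=\begin{cases}d(T+1)+|G\cap M|&\text{if }G\text{ unlocks},\\ d\,\tau(G)+|G\cap W_{\tau(G)+1}|&\text{otherwise.}\end{cases}$$

We check the hypotheses of Lemma 2 with $\Lambda=d(T+2)$. First,
$$|G\cap W_{\tau(G)+1}|\le cw\le d-w<d.\tag{3}$$
If $\tau(G)<T$, the first inequality holds because $G$ does not overflow $W_{\tau(G)+1}$. If $\tau(G)=T$, it holds because $k\le s/g\le q/g\le cw$.

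*Monotonicity.* Adding features preserves unlocking and cannot decrease $\tau$. For a set that does not unlock, (3) shows that starting to unlock or increasing $\tau$ strictly increases the score. In the remaining cases, monotonicity is clear. Also $\varphi(\emptyset)=0$ and $\varphi(M)=\varphi(V)\le\Lambda$.

*Condition (i).* If $G$ unlocks, use $G\cap M$. Otherwise, use $G\cap W_{\tau(G)+1}$ together with $w$ elements of $G$ that overflow $W_{\tau(G)}$, omitting the latter if $\tau(G)=0$. This subset has the same value of $\tau$ and the same score. By (3), its size is at most $d$.

*Condition (ii).* Let $G\not\supseteq M$.

- If $G$ unlocks, add any missing element of $M$.
- If $G$ meets every $H_i$ but does not unlock, add $x_1,\dots,x_\ell$.
- If $G$ misses some $H_i$ entirely, add the element of $H_i\cap W_{\tau(G)+1}$. The new set unlocks, or has a larger $\tau$, or has the same $\tau$ and one more marker.

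In each case the score increases. Finally, $\Lambda+1\le4dT$ and $16dT\gamma\le1$, so Lemma 2 applies.

### D.4 The lower bound

Let $Q$ be a fixed set of at most $q$ features. It meets at most $q$ groups, and each pool has at least $p/(4s)$ groups, so
$$P(Q\text{ unlocks})\le(4sq/p)^k(4\ell q/p)^\ell.\tag{4}$$
For $t\le T$, the number of markers of $W_t$ of a given colour in $Q$ is a sum of independent Bernoulli variables, one per group. Its mean is at most $q/(gc)\le w/(1+\varepsilon)$. The Chernoff bound and a union bound over colours give
$$P(Q\text{ overflows }W_t)\le c\exp\Big(-\frac{\varepsilon^2w}{3(1+\varepsilon)}\Big)\le c\,e^{-\varepsilon^2w/6}.\tag{5}$$

We now reveal one set of markers per load, as in lower bounds for parallel optimization [16]. Take an algorithm with $T-1$ loads, and regard its output as a last load $Q_T$.

Simulate it as follows. If the $i$-th load $Q_i$ overflows $W_i$, halt. Otherwise, answer as though $Q_i$ did not unlock and overflowed none of $W_i,\dots,W_T$. Under this assumption, every $B\subseteq Q_i$ has $\tau(B)<i$, and its score is determined by $W_1,\dots,W_i$ and their colours. By Lemma 2, so is the answer.

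In the simulation, $Q_i$ depends only on the algorithm's randomness and on the coloured sets $W_1,\dots,W_{i-1}$. It is therefore independent of $M$ and of $W_i,\dots,W_T$. By (4) and (5), the probability that some $Q_i$ unlocks, or overflows some $W_t$ with $t\ge i$, is at most
$$T(4sq/p)^k(4\ell q/p)^\ell+cT^2e^{-\varepsilon^2w/6}\le2/5.$$
Outside this event, the simulated and true runs coincide, by induction on $i$. The output then does not unlock, so it differs from $M$.

The success probability, averaged over our random distribution, is thus below $1/2$. Hence $N\ge T$. ∎

## E Proof of Theorem 4

The hypotheses give $d/q\to0$, $q/s\to\infty$ and $\gamma\to0$. By Markov's inequality, $N$ is at most twice the bound of Theorem 1 or of Theorem 2.

*First upper bound.* Fix $\alpha\in(0,1)$ with $\kappa/\alpha<\lfloor\kappa\rfloor+1$. Take $m=\lfloor\alpha q/s\rfloor$ and $b=\lfloor(1-\alpha)q/(\ell+1)\rfloor$. Then $d/m\to\kappa/\alpha$, so eventually $k=\lfloor\kappa\rfloor$ and $\eta$ is bounded away from zero. Theorem 1 gives
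$$N=O\big(s\log p\cdot\rho^{\ell+\lfloor\kappa\rfloor}\big)=\rho^{\ell+\lfloor\kappa\rfloor+o(1)}.$$

*Second upper bound.* Suppose $\beta<\infty$. Take $n=\lceil\log_2(2q/\gamma)\rceil$, $j=\lfloor q/(2ns)\rfloor$ and $b=\lfloor q/(4\ell)\rfloor$. Then $n=O(\log q+\log\rho)=O(\log p)$.

Eventually $q/s\ge d/(\kappa+1)$. Since $d\ge s$, we also have $q/s\ge\sqrt{q/(\kappa+1)}$. Hence $n=o(q/s)$, so $j\ge1$ and the parameters are admissible. As $1/(j\gamma)\le4ns/(q\gamma)=\rho^{\beta+o(1)}$, Theorem 2 gives
$$N\le\rho^{\max\{\ell,\beta\}+o(1)}.$$
The smaller of the two upper exponents is the claimed limit.

*Lower bound.* Theorem 3(a) gives $N\ge\rho^{\ell-o(1)}$, which suffices if $\kappa<1$. If $\kappa>1$, put $k=\lfloor\kappa\rfloor<\kappa$ and fix $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2<\kappa/k$. Then
$$\frac{gcw}{q}\to\frac\kappa k\cdot\frac c{c+1}\ge\frac{\kappa}{k(1+\varepsilon)}>1+\varepsilon,$$
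so Theorem 3(b) eventually applies.

Its first term is $\rho^{\ell+k-o(1)}$. Its second term exceeds every fixed power of $\rho$, because $w/\log\rho\to\infty$. Its third term is at least $1/(16q\gamma)$. Therefore $N\ge\rho^{\min\{\beta,\ell+k\}-o(1)}$. The statements about subclasses follow from the last part of Theorem 3. ∎

## F Proof of Theorem 5

Let the distribution be PC, and let $G\subseteq G'$ satisfy $f(G)=f(G')$. If $f(X\mid G)=0$, composition gives $f(G'\cup\{X\})=f(G)$. So $f$ is LP-type. Marginals of strictly positive distributions are strictly positive, so each set has a unique basis.

Conversely, let $\mathcal B$ be the family of nonempty bases of $F$. Choose an injective $h:\mathcal B\to(0,1)$ such that $F(B)<F(B')$ implies $h(B)<h(B')$, and apply Lemma 1.

Write $\mathrm{bas}(G)$ for the $F$-basis of $G$. By nondegeneracy, every other basis contained in $G$ has a strictly smaller value of $F$. Hence $f(G)=h(\mathrm{bas}(G))$, with $h(\emptyset)=0$. For $Z\subseteq G$, it follows that
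$$f(Z)=f(G)\iff\mathrm{bas}(Z)=\mathrm{bas}(G)\iff F(Z)=F(G).\tag{6}$$
So $f$ and $F$ have the same bases.

Suppose that $F(G\cup A)=F(G\cup A')=F(G)$. No element of $A'$ increases the value of $G$. By the LP-type property, adding these elements to $G\cup A$ one at a time never increases the value. Thus $F(G\cup A\cup A')=F(G)$, and the distribution is PC by (6) and Lemma 1(3). ∎

## G Proof of Theorem 6

*Upper bound.* Suppose $f(X\mid G)>0$. The set $Z$ given by (W) for $G\cup\{X\}$ contains $X$, and $f(Z\setminus\{X\})\le f(G)<f(Z)$. Relevance is therefore witnessed by a set of at most $d$ features. It suffices to split $V$ into blocks of size at most $\lfloor q/d\rfloor$ and load all $d$-tuples of blocks.

*Lower bound.* Split $V$ into $V_1$ and $V_2$, each of size at least $\lfloor p/2\rfloor$. Give the features of $V_1$ the weights $2,4,8,\dots$. Let $\mathrm{top}(G)$ consist of the $d-1$ heaviest features of $G\cap V_1$, or all of them if there are fewer. Independently choose a uniform $(d-1)$-subset $C$ of $V_1$ and a uniform $x\in V_2$. Define
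$$F(G)=\mathrm{weight}(\mathrm{top}(G))+\tfrac12\,\mathbf 1[\mathrm{top}(G)=C\text{ and }x\in G].$$

The function $F$ is monotone. Its value determines $\mathrm{top}(G)$ and the indicator, and these determine which features increase it. Hence $F$ is LP-type. The unique basis of $G$ is $\mathrm{top}(G)$, together with $x$ when the indicator equals one.

Apply the construction of Appendix F with $h=F/2^{p+1}$. It gives a PC distribution in $\mathcal D(d,d,1,0)$. By (6), its relevant variables are $V_1\cup\{x\}$.

By Lemma 1(2), the answer to a load does not depend on $(C,x)$ unless the load contains $C\cup\{x\}$. A fixed load does so with probability at most $(3q/p)^d$. Simulate the algorithm as in Appendix D.2. The simulated output is independent of $x$, so it is correct with probability at most $1/|V_2|\le1/4$.

An algorithm with $n$ loads therefore succeeds with average probability at most $n(3q/p)^d+1/4$. Success with probability $1/2$ requires $n\ge\frac14(p/3q)^d$. ∎
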